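# The Price of an Unknown Mirror: Near-Optimal Rates for Counting and Controlling False Discoveries

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal mirror statistics certify model outputs by comparing the two tails of a score. They require symmetric null scores, a requirement that has been defended on the grounds that a monotone transformation makes any continuous law symmetric. That transformation has to be learned from labeled data. We determine the cost, up to logarithms, when null scores are independent, may all have different laws, and become symmetric under one unknown monotone transformation. There are $n$ labeled nulls and $m\ge n$ test units. Validity is required over the whole model, and efficiency is measured on smooth i.i.d. benchmarks. At a fixed cutoff, the minimax excess bias of a bounded conservative estimate of the number of false discoveries is $n^{-3/4+o(1)}$ per test unit. With i.i.d. nulls it is $O(1/n)$. Selection escapes this barrier. We construct a rank-based procedure that controls the false discovery rate (FDR) in finite samples and loses $O((n^{-1}+m^{-1/2})\log^4 n)$ power on benchmarks with a regular oracle threshold. For FDR levels at most $1/2$ and $m\gg n^2$, this is optimal up to the logarithms.

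## 1 Introduction

Suppose a foundation model produces many outputs and an expert can check only a few. A predictor scores each output, and we wish to release a list that contains few misaligned ones. The paper *Conformal Mirror Statistics for Model Alignment* (Anonymous; henceforth CMS) estimates the number of misaligned, or null, outputs beyond a cutoff by counting the outputs beyond its mirror image. The null scores need not be exchangeable. They only need to be symmetric about a common center.

Remark 3.3 of CMS argues that symmetry involves no loss of generality, because the null distribution function provides a symmetrizing transformation. Remark 3.4 allows the null laws to differ. Together the two remarks suggest an attractive model, in which *heterogeneous null scores share an unknown mirror*. However, the transformation is not available to the user, and the asymptotic guarantee of CMS does not account for estimating it.

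We ask how well any method can do in this model. CMS has two steps: it estimates the number of false discoveries at each cutoff, and then it chooses a cutoff. Both guarantees are statements about expectations, so bias matters even when it is smaller than the $n^{-1/2}$ sampling noise. The two steps turn out to have different optimal rates.

### 1.1 Main results

Efficiency is measured against the rule that knows the mirror, on the smooth benchmarks of Definition 3.3, with $m\ge n$ and $n$ large.

- **A barrier for counting.** Every bounded estimate that is conservative at a fixed cutoff has excess bias at least $c\,n^{-3/4}(\log n)^{-5/4}$ per test unit on some benchmark. More unlabeled data do not help (Theorem 3.4).
- **A matching estimate.** The bound is attained up to logarithms. If validity is required only for i.i.d. nulls, the excess on the same benchmarks is $O(1/n)$. Giving up exchangeability therefore has a polynomial cost.
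- **Finite-sample FDR control.** A procedure that uses only ranks controls the FDR over the whole model (Theorem 3.7).
- **Selection past the barrier.** When the oracle threshold is regular, this procedure loses $O((n^{-1}+m^{-1/2})\log^4n)$ power. For levels at most $1/2$, every valid procedure loses at least $c/n-C/\sqrt m$ on some such benchmark (Theorem 3.8).

## 2 Related Literature

**Conformal selection.** Conformal $p$-values give finite-sample FDR control under exchangeability (Bates et al., 2023; Jin & Candès, 2023). For identically distributed nulls, Mary & Roquain (2022) give upper and lower bounds on the calibration size needed to approach oracle power. These are the closest earlier optimality results. Choi (2026) shows that a small mismatch between the calibration and test null laws can drive the FDR close to one.

**Mirror statistics.** With a known mirror, the rule of Barber & Candès (2015) controls the FDR for heterogeneous nulls. Arias-Castro & Chen (2017) study its power, and Dai et al. (2023) construct mirror statistics by data splitting. Tian et al. (2025) obtain symmetry from repeated measurements. Zhang (2026) treats dependent signs, and Roquain & Verzelen (2022) treat a null with unknown location and scale. Conservative estimation at a fixed cutoff goes back to Storey (2002). We know of no earlier finite-sample guarantee or optimal rate for an arbitrary unknown mirror.

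**Techniques.** The exponent $3/4$ is that of the Bahadur–Kiefer remainder for sample quantiles (Bahadur, 1966; Kiefer, 1967). Here it bounds the bias of all conservative estimates. The proof combines conditioning on magnitudes, as in Efron (1969), with moment-matching priors, as in Lepski et al. (1999). Our selection rule uses a telescoping estimate like that of Nguyen et al. (2017), and an error-tolerant bisection like that of Daubechies et al. (2006).

## 3 Methodology

### 3.1 Problem settings and preliminaries

The predictor is fixed. We transform its scores to lie in $[0,1]$, with **small scores being promising**. Like CMS, we use only the misaligned calibration units, whose scores are $Z_1,\dots,Z_n$. The test scores are $X_1,\dots,X_m$, and $\mathcal H_0$ is the hidden set of misaligned test units. Write

$$R(s)=\#\{j:X_j\le s\},\quad V(s)=\#\{j\in\mathcal H_0:X_j\le s\},\quad L(y)=\#\{j:X_j\ge y\}.$$

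For a selected set $\widehat S$, define

$$\mathrm{FDR}=\mathbb E\frac{|\widehat S\cap\mathcal H_0|}{|\widehat S|\vee1},\qquad \mathrm{Power}=\mathbb E\frac{|\widehat S\setminus\mathcal H_0|}{(m-|\mathcal H_0|)\vee1}.$$

A *mirror* is a decreasing bijection $\sigma$ of $[0,1]$ with $\sigma\circ\sigma=\mathrm{id}$.

**Assumption 3.1** (Unknown mirror). *There is a mirror $\sigma$ such that, conditionally on $\mathcal H_0$, all $n+m$ scores are independent and each null score has the same law as its image under $\sigma$.*

*Remark 3.2* (On the model). Invariance under $\sigma$ says that the increasing transformation $x\mapsto x-\sigma(x)$ makes every null score symmetric about zero. The model contains the exactly symmetric, heterogeneous model of CMS. It also contains i.i.d. nulls with any continuous, strictly increasing distribution function $Q$, for which $\sigma=Q^{-1}(1-Q)$. The laws of the aligned scores are unrestricted.

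**Limitations of existing rules.** Let the $Z_i$ be uniform, let all test units be null, and let each $X_j$ equal $x_0$ or $1-x_0$ with equal probability. Assumption 3.1 holds. Now let $n,m\to\infty$.

- For $x_0=0$, about half the conformal $p$-values equal $1/(n+1)$. The FDR of the Benjamini–Hochberg procedure tends to $1$.
- For $x_0=1/4$, symmetrize with the empirical distribution function and apply the mirror rule. With probability tending to $1/2$, the left cluster has the more extreme rank and is selected. The FDR tends to $1/2$.

**Definition 3.3** (Benchmarks). A law belongs to $\mathcal B_\kappa$ if, after an increasing homeomorphism $Q$ of $[0,1]$ is applied to all scores, the following hold.

- The $Z_i$ are i.i.d. uniform and independent of the test units.
- The test units are i.i.d., and each is null with probability $\pi\in[\kappa,1-\kappa]$.
- Null test scores are uniform. Aligned scores have a distribution function $G$ whose derivative is $(1/\kappa)$-Lipschitz.

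For such a law, put

$$F(u)=\pi u+(1-\pi)G(u),\qquad H(u)=1-F(1-u),\qquad \rho(u)=H(u)/F(u).$$

Procedures may be randomized, and they do not know $Q$, $\pi$ or $G$. Throughout, $\Lambda=\log n$. Positive constants $c,C$, and the meaning of "$n$ large", depend only on $\kappa$ and the FDR level $\alpha$.

### 3.2 Counting false discoveries at a fixed cutoff

Fix $t\in(0,1)$. A statistic $\widehat V$ with values in $[0,3m]$ is *conservative* if $\mathbb E\widehat V\ge\mathbb EV(t)$ for every law satisfying Assumption 3.1. If $\sigma$ were known, we could use the mirror count $L(\sigma t)$. We therefore define

$$\mathrm{Excess}(\widehat V)=\frac{\mathbb E\widehat V-\mathbb EL(\sigma t)}{m}.$$

To construct an estimate, take two disjoint halves of the calibration set, each of size $N=\lfloor n/2\rfloor$. Let $Z_{(1)}\le\dots\le Z_{(N)}$ be the second half, and put $Z_{(0)}=0$. Let $A$ be the number of its points that are at most $t$, and put $\ell(b)=L(Z_{(N-b)})$. Define $A'$ and $\ell'$ in the same way from the first half. With $J=\lceil N^{2/3}\rceil$ and $\nu=mN^{-7/4}$, set

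$$\widehat\beta=\min\Big\{\frac{\ell'((A'+J)\wedge N)-\ell'(A')}{J},\ mN^{-7/8}\Big\},$$

$$\widehat V=\max_{0\le b\le N}\big\{\ell(b)-\widehat\beta(b-A)-\nu(b-A)^2\big\}+\nu N.\tag{1}$$

The maximum runs over the possible ranks of the unknown point $\sigma t$.

**Theorem 3.4** (The counting barrier). *Fix a sufficiently small $\kappa>0$, and let $n$ be large. The suprema below are over the laws in $\mathcal B_\kappa$ with $Q(t)\le1/2$.*

*(i) For every $m\ge1$, every conservative $\widehat V$ satisfies*
$$\sup\ \mathrm{Excess}(\widehat V)\ge c\,n^{-3/4}\Lambda^{-5/4}.$$

*(ii) The estimate (1) is conservative. For $m\ge n$ it satisfies*
$$\sup\ \mathrm{Excess}(\widehat V)\le C\,n^{-3/4}\Lambda^{2/3}.$$

*Remark 3.5* (On exchangeability). Suppose validity is required only when all null scores share one continuous law. Then $\ell(A')$ is conservative. Indeed, on the uniform scale with $u=Q(t)$, the variable $1-Z_{(N-A')}$ has mean $(Nu+1)/(N+1)\in[u,u+1/N]$. Its variance is $O(1/N)$, so a Taylor expansion of $H$ gives excess $O(1/n)$ on $\mathcal B_\kappa$.

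*Remark 3.6* (On the lower bound). The benchmarks used in (i) are benign. Their test scores are uniform, and the chance of being null increases with the score. We add a small ripple to the calibration density near $t$, and either the same or the opposite ripple near $\sigma t$. The same ripple preserves the mirror. Since the null laws may be heterogeneous, it can at most double the bias, up to a negligible error. The opposite ripple moves the mirror. The two cases cannot be told apart, because the position of $\sigma t$ is uncertain by more than the wavelength.

### 3.3 Selection with FDR control

The barrier concerns a cutoff fixed on the score scale. Suppose instead that the cutoff is the $a$-th smallest calibration score, for a fixed $a$. Its mirror image then has exactly the law of the $a$-th largest score. The difficulty is to choose $a$ from the data while keeping this identity. We do so with a fresh fold at every step.

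Let $K=\lceil3\Lambda\rceil$, and now let $N=\lfloor n/(K+2)\rfloor$. Draw disjoint folds $0,1,\dots,K,\star$ of size $N$ uniformly at random. Let $Z_k^\downarrow(a)$ and $Z_k^\uparrow(a)$ be the $a$-th smallest and $a$-th largest scores in fold $k$. By convention, this pair equals $(0,1)$ for $a\le0$ and $(1,0)$ for $a>N$. Set

$$\eta=1\wedge\sqrt{2\Lambda/m},\qquad \omega=\frac{\alpha}{4K},\qquad \Delta=\lceil3\sqrt{N\Lambda}\rceil,$$

$$\gamma=\Lambda^3(n^{-1}+m^{-1/2}),\qquad d_k=\max\{n^{-1/3}(3/4)^k,\gamma\}.$$

The estimated false discovery proportions are

$$Y(s,y)=\frac{L(y)/m+\eta+1/n}{R(s)/m+1/n},\qquad Y_k(a)=Y\big(Z_k^\downarrow(a),Z_k^\uparrow(a)\big).$$

Let $\bar Y_k(a)$ be $Y_k(a)$ clipped to $[\alpha-\omega,\alpha+\omega]$.

---

**Algorithm 1** Selection with an unknown mirror

1. If $n<8/\alpha$ or $N=0$, return $\varnothing$.
2. Let $a_1$ be the largest integer $a\in[1,N/2]$ with $Y_0(a)\le\alpha$, or $0$ if there is none. Set $T_1=\bar Y_1(a_1)$.
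3. For $k=1,\dots,K-1$:
   - If $T_k\le\alpha-\Lambda\gamma$, set $a_{k+1}=a_k+\lceil Nd_k\rceil$. Otherwise set $a_{k+1}=a_k-\lceil Nd_k\rceil$.
   - Set $T_{k+1}=T_k+\bar Y_{k+1}(a_{k+1})-\bar Y_{k+1}(a_k)$.
4. Check that $T_K\le\alpha-4/n$ and that $Y\big(Z_0^\downarrow(a_K-\Delta),Z_0^\uparrow(a_K+\Delta)\big)\le\alpha+\omega$.
5. If both checks pass, return $\{j:X_j\le Z_\star^\downarrow(a_K)\}$. Otherwise return $\varnothing$.

---

**Theorem 3.7** (Finite-sample FDR control). *Under Assumption 3.1, Algorithm 1 has $\mathrm{FDR}\le\alpha$ for all $n,m\ge1$ and $\alpha\in(0,1)$.*

Call a law in $\mathcal B_\kappa$ *regular* if there is $u^*\in[\kappa,1/2-\kappa]$ such that

$$\rho(u^*)=\alpha,\qquad \rho(u)\ge\alpha+\kappa(u-u^*)\quad\text{for }u\in[u^*,1/2].$$

Then $u^*$ is the population threshold of the mirror rule that knows $\sigma$, and $G(u^*)$ is its power. If no aligned score exceeds the null median, $G(u^*)$ is also the oracle power in Proposition 3.8 of CMS.

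**Theorem 3.8** (Power). *Let $n$ be large and $m\ge n$.*

*(i) On every regular law in $\mathcal B_\kappa$, Algorithm 1 satisfies*
$$\mathrm{Power}\ge G(u^*)-C\Lambda^4(n^{-1}+m^{-1/2}).$$

*(ii) Let $\alpha\le1/2$, and let $\kappa$ be sufficiently small in terms of $\alpha$. For every procedure with $\mathrm{FDR}\le\alpha$ under Assumption 3.1, there is a regular law in $\mathcal B_\kappa$ on which*
$$\mathrm{Power}\le G(u^*)-c/n+C/\sqrt m.$$

Part (ii) is a standard two-point argument that uses only i.i.d. laws. Thus, for $m\gg n^2$, validity over the whole of Assumption 3.1 costs at most a logarithmic factor more than validity for i.i.d. nulls.

## 4 Conclusion

The symmetrizing transformation suggested by CMS can be learned with finite-sample guarantees, even when every null has its own law. On smooth benchmarks, a conservative count at a fixed cutoff pays $n^{-3/4}$ in bias. With a regular threshold and a large test set, selection pays only $1/n$ in power. Both rates are optimal up to logarithms.

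We have not determined the logarithmic factors, or whether the term $m^{-1/2}$ in Theorem 3.8(i) can be reduced. The tuning of Algorithm 1 was chosen for the proof and is too conservative for small calibration sets.

## References

- Anonymous. Conformal mirror statistics for model alignment: Uncertainty quantification with FDR control. Manuscript.
- Arias-Castro & Chen (2017). Distribution-free multiple testing. *Electron. J. Stat.*
- Bahadur (1966). A note on quantiles in large samples. *Ann. Math. Statist.*
- Barber & Candès (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.*
- Bates, Candès, Lei, Romano & Sesia (2023). Testing for outliers with conformal p-values. *Ann. Statist.*
- Choi (2026). Conformal selection under prevalence shift. arXiv:2606.22336.
- Dai, Lin, Xing & Liu (2023). False discovery rate control via data splitting. *JASA.*
- Daubechies, DeVore, Güntürk & Vaishampayan (2006). A/D conversion with imperfect quantizers. *IEEE Trans. Inf. Theory.*
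- Efron (1969). Student's t-test under symmetry conditions. *JASA.*
- Jin & Candès (2023). Selection by prediction with conformal p-values. *JMLR.*
- Kiefer (1967). On Bahadur's representation of sample quantiles. *Ann. Math. Statist.*
- Lepski, Nemirovski & Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields.*
- Mary & Roquain (2022). Semi-supervised multiple testing. *Electron. J. Stat.*
- Nguyen, Liu, Scheinberg & Takáč (2017). SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML.*
- Roquain & Verzelen (2022). False discovery rate control with unknown null distribution: Is it possible to mimic the oracle? *Ann. Statist.*
- Storey (2002). A direct approach to false discovery rates. *JRSS B.*
- Tian, Zhao & Sun (2025). Conformalized multiple testing under unknown null distribution with symmetric errors. arXiv:2509.04231.
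- Zhang (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.

## A Proof of Theorem 3.4(i)

The model and the benchmark class are invariant under increasing homeomorphisms, so we may take $t=1/4$. Let $e$ be the supremum of the excess. For a small absolute constant $\varepsilon$, put

$$M=\lceil4\log n\rceil,\qquad \lambda=\frac{\varepsilon}{\sqrt{nM}},\qquad \delta=\frac{\varepsilon}{M\sqrt{n\lambda}}.$$

Then $M^2\lambda\to0$, $M\delta\to0$, and

$$nM^2\lambda^2=\varepsilon^2M,\qquad n\delta^2\lambda M=\varepsilon^2/M,\qquad \delta\lambda=\varepsilon^{3/2}n^{-3/4}M^{-5/4}.\tag{2}$$

Constants $C$ in this proof do not depend on $\varepsilon$. In every law below, the test scores are i.i.d. uniform and independent of the calibration scores. Hence $\mathbb E\widehat V$ depends only on the calibration law.

**Step 1: Benchmarks.** Let $w_0$ equal $1/2$ on $[0,0.4]$, equal $1$ on $[0.5,1]$, and be linear in between. Let $\psi(x)$ be $-200(0.1-x)_+$ plus a symmetric tent of area $1$ on $[0.4,0.5]$, so that $\int\psi=0$. For $k=0,\dots,M$, put

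$$w_k=w_0+k\lambda\psi.$$

For large $n$, these functions are nondecreasing, uniformly Lipschitz, and take values in $[0.4,1]$. Each has integral $\pi=0.775$.

Under $P_k$, a test unit with score $x$ is null with probability $w_k(x)$, and the $Z_i$ are i.i.d. with density $w_k/\pi$. Here $F=Q^{-1}$, and $F'=\pi/(w_k\circ F)$ is uniformly Lipschitz. So $P_k\in\mathcal B_\kappa$ for small $\kappa$, and $Q(t)<1/2$.

The mirror of $P_k$ satisfies

$$\sigma_k(x)=1-\int_0^xw_k=1-x/2+k\lambda\qquad(0.1\le x\le0.4).$$

Both $\mathbb E_kV(t)/m$ and $\mathbb E_kL(\sigma_kt)/m$ equal $v_k:=1/8-k\lambda$.

**Step 2: Ripples.** Let $\varphi_i$ equal $1$ on $((i-\frac12)\lambda,i\lambda)$, equal $-1$ on $(i\lambda,(i+\frac12)\lambda)$, and vanish elsewhere. For $|i|\le2M^2$, define

$$\varphi_i^{\rm l}(x)=\varphi_i(x/2-1/8),\qquad \varphi_i^{\rm r}(x)=\varphi_i(7/8-x).$$

These functions have disjoint supports near $1/4$ and $7/8$, where $\psi=0$ and $w_k$ is locally constant. Composition with $\sigma_k$ exchanges $\varphi_i^{\rm l}$ and $\varphi_{i-k}^{\rm r}$. With $\chi(y)=\exp(-y^2/M^2)$, set

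$$h=\delta\sum_{|i|\le M^2}(-1)^i\chi(i)\varphi_i^{\rm l},\qquad q_k^\pm=\frac{w_k}{\pi}\,(1+h\pm h\circ\sigma_k).$$

Both $q_k^+$ and $q_k^-$ are positive probability densities. Write $\mathbb E_k^\pm$ for expectation when the $Z_i$ are i.i.d. with density $q_k^\pm$.

**Step 3: The symmetric ripple leaves the bias small.** Let $\mathcal O$ be the $\sigma$-field generated by the unordered pairs $\{Z_i,\sigma_kZ_i\}$, $i\le n$. Under $P_k$ and given $\mathcal O$, each $Z_i$ is an independent fair choice from its pair. This conditional law satisfies Assumption 3.1 and has the same value of $\mathbb EV(t)$. Since $\widehat V$ is conservative,

$$\Gamma:=\mathbb E_k[\widehat V/m\mid\mathcal O]-v_k\in[0,3],\qquad \mathbb E_k\Gamma\le e.$$

Put $g=h+h\circ\sigma_k$. The likelihood ratio $\mathrm{LR}=\prod_i(1+g(Z_i))$ is $\mathcal O$-measurable. Moreover, $|g|\le\delta$, $\mathbb E_kg(Z_1)=0$, and $\mathbb E_kg(Z_1)^2\le C\delta^2\lambda M$.

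For $p=M+1$ we have $p\delta\le1$, so $(1+g)^p\le e^{pg}\le1+pg+p^2g^2$. By (2), for small $\varepsilon$,

$$\mathbb E_k[\mathrm{LR}\cdot I\{\mathrm{LR}>2\}]\le2^{-M}\,\mathbb E_k\mathrm{LR}^{M+1}\le2^{-M}\exp(C\varepsilon^2M)\le n^{-2}.$$

Because $\Gamma\ge0$, it follows that

$$\mathbb E_k^+\widehat V/m-v_k=\mathbb E_k[\mathrm{LR}\cdot\Gamma]\le2e+3n^{-2}.\tag{3}$$

**Step 4: The opposite ripple moves the mirror.** Write $q=q_k^-$, let $Q_q$ be its distribution function, and let $\tau=Q_q^{-1}(1-Q_q)$. The density $q$ is invariant under the mirror $\tau$.

Each $\varphi_i^{\rm l}$ integrates to zero, and $t$ is the midpoint of the support of $\varphi_0^{\rm l}$. Hence

$$\pi\int_0^tq=v_k+\delta\lambda/2,\qquad \pi\int_{\sigma_kt}^1q=v_k-\delta\lambda/2.$$

Thus $\pi\int_{\tau t}^{\sigma_kt}q=\delta\lambda$. Since $\pi q\le2$, we obtain $1-\tau t\ge v_k+\delta\lambda/2$. Also, $\tau t>1/2$ for large $n$.

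Now let a test unit with score $x$ be null with probability

$$\widetilde w(x)=\begin{cases}|\tau'(x)|=q(x)/q(\tau x),&x\le t,\\0,&t<x<\tau t,\\1,&x\ge\tau t.\end{cases}$$

The first value is at most $(1+\delta)/(2(1-\delta))<1$. The measure $\widetilde w(x)\,dx$ is $\tau$-invariant, because its left part is the image of its right part. So Assumption 3.1 holds with mirror $\tau$, and $\mathbb EV(t)/m=1-\tau t$. Therefore

$$\mathbb E_k^-\widehat V/m\ge v_k+\delta\lambda/2.\tag{4}$$

**Step 5: The two ripples are indistinguishable.** Let $p_k=2^{-M}\binom Mk$. We claim that

$$\Big\|\sum_{k=0}^Mp_k\big[(q_k^+)^{\otimes n}-(q_k^-)^{\otimes n}\big]\Big\|_1\le3n^{-2}.\tag{5}$$

For complex $\zeta$, define

$$\widetilde h_\zeta=\delta\sum_{|j|\le M^2}(-1)^j\chi(j+\zeta)\varphi_j^{\rm r},\qquad f_\zeta^\pm=\frac{w_0(1+h\pm\widetilde h_\zeta)+\zeta\lambda\psi}{\pi}.$$

The sums defining $h\circ\sigma_k$ and $(-1)^k\widetilde h_k$ differ only in terms with $|j+k|\ge M^2-M$. So these functions differ by at most $\exp(-(M-1)^2)$ everywhere. Replacing $q_k^\pm$ by the probability density $f_k^{\pm(-1)^k}$ therefore changes the norm in (5) by $O(n\exp(-(M-1)^2))=o(n^{-2})$. After this replacement, the sum equals

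$$2^{-M}\sum_{k=0}^M(-1)^k\binom Mk\big[(f_k^+)^{\otimes n}-(f_k^-)^{\otimes n}\big].\tag{6}$$

Let $|\zeta|\le2M$ and $q_0=w_0/\pi$. Then $\int f_\zeta^\pm=1$ and $\sum_j|\chi(j+\zeta)|^2\le CM$. By the Cauchy–Schwarz inequality,

$$\|f_\zeta^\pm\|_1^2\le1+\int\frac{|f_\zeta^\pm-q_0|^2}{q_0}\le1+C(M^2\lambda^2+\delta^2\lambda M).$$

With (2), this gives $\|(f_\zeta^\pm)^{\otimes n}\|_1\le\exp(C\varepsilon^2M)$.

At each sample point, $(f_\zeta^\pm)^{\otimes n}$ is an entire function of $\zeta$. Apply Cauchy's formula on the circle of radius $M$ about $y\in[0,M]$, and integrate over the sample points. This gives

$$\big\|\partial_y^M(f_y^\pm)^{\otimes n}\big\|_1\le M!\,M^{-M}\exp(C\varepsilon^2M)\le\exp(C\varepsilon^2M).$$

Up to sign, an $M$-th finite difference with unit step is an average of the $M$-th derivative over $[0,M]$. So (6) has norm at most $2\cdot2^{-M}\exp(C\varepsilon^2M)\le2n^{-2}$. This proves (5).

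**Step 6: Conclusion.** Average (3) and (4) with the weights $p_k$. By (5) and $0\le\widehat V/m\le3$,

$$\delta\lambda/2\le2e+12n^{-2}.$$

The last identity in (2) completes the proof. $\square$

## B Proof of Theorem 3.4(ii)

**Validity.** Taking $b=A$ in (1) gives $\widehat V\ge0$. Also $\widehat V\le m+\widehat\beta^2/(4\nu)+\nu N\le3m$.

Condition on $\mathcal H_0$. Let $B$ count the points of the second half that are at least $\sigma t$, and put $D=B-A$. Then $D$ is a sum of $N$ independent, centered variables in $[-1,1]$, and it is independent of $\widehat\beta$. Since $Z_{(N-B)}\le\sigma t$, we have $\ell(B)\ge L(\sigma t)$. Taking $b=B$ gives

$$\mathbb E\widehat V\ge\mathbb EL(\sigma t)-\mathbb E\widehat\beta\;\mathbb ED+\nu(N-\mathbb ED^2)\ge\mathbb EV(t).$$

**A concentration bound.** Consider an i.i.d. sample of size $r\ge\sqrt n$ from a continuous law $P$. Bernstein's inequality and a union bound over a quantile grid show that, with probability at least $1-n^{-3}$, every interval $I$ satisfies

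$$|\widehat P(I)-P(I)|\le C\Big(\sqrt{P(I)\log r/r}+\log r/r\Big).\tag{7}$$

For uniform order statistics $0=U_0\le U_1\le\dots\le U_{N+1}=1$ with $\sqrt n\le N\le n$, this implies

$$\Big|U_b-U_a-\frac{b-a}N\Big|\le C\,\frac{\sqrt{|b-a|\Lambda}+\Lambda}{N}\qquad\text{for all }a,b.\tag{8}$$

**Excess.** The estimate is unchanged when $Q$ is applied to the scores and the cutoff. So we work on the uniform scale, with $u=Q(t)$. Suppose (7) holds for both halves and for the test sample. Put

$$\epsilon(d)=\frac{\sqrt{|d|\Lambda}+\Lambda}{N}+\frac{d^2}{N^2}.$$

We have $Z_{(N-B)}\le1-u\le Z_{(N-B+1)}$, where $Z_{(N+1)}=1$. Apply (8), then (7) for the test sample with $\log m/m\le\Lambda/n$, and then a Taylor expansion of $H$. Uniformly in $b$,

$$\frac{\ell(b)-L(\sigma t)}m=H'(u)\frac{b-B}N+O(\epsilon(b-B)).\tag{9}$$

The same expansion holds for the first half, where $|B'-A'|\le C\sqrt{N\Lambda}\le J$ and $A'+J\le N$. Therefore

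$$\widehat\beta/m=H'(u)/N+O(\epsilon(2J)/J)=H'(u)/N+O(N^{-5/4}).$$

Write $b-A=y\sqrt N$, and use $\epsilon(b-B)\le2\epsilon(b-A)+2\epsilon(D)$. For large $n$, (1) and (9) give

$$\frac{\widehat V-L(\sigma t)}m\le-H'(u)\frac DN+C\epsilon(D)+N^{-3/4}\sup_y\Big\{C\big(1+|y|+\sqrt{|y|\Lambda}\big)-\frac{y^2}2\Big\}.$$

The supremum is $O(\Lambda^{2/3})$. We also have $\mathbb ED=0$ and $\mathbb E\epsilon(D)\le CN^{-3/4}\sqrt\Lambda$. The exceptional event contributes $O(n^{-3})$. Taking expectations proves the bound. $\square$

## C Proof of Theorem 3.7

Assume that $n\ge8/\alpha$ and $N\ge1$, and condition on $\mathcal H_0$. Let $\mathcal E$ be the event that both checks pass, and put $S=Z_\star^\downarrow(a_K)$.

**Step 1: Test signs.** Condition on the pairs $\{X_j,\sigma X_j\}$ of the null test units, and order the pairs by their smaller elements. For every $s$, the difference

$$V(s)-\#\{j\in\mathcal H_0:X_j\ge\sigma s\}$$

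is a partial sum, in this order, of at most $m$ independent fair signs. Units at the fixed point of $\sigma$ contribute zero. By the maximal Hoeffding inequality, with probability at least $1-1/n$ we have $V(s)\le L(\sigma s)+m\eta$ for all $s$.

Since $V\le R$, we also have $V/(R\vee1)\le(V+m/n)/(R+m/n)$. Thus

$$\mathrm{FDR}\le1/n+\mathbb E[I_{\mathcal E}\,Y(S,\sigma S)].$$

**Step 2: Reflecting the last fold.** Condition on the test scores, the fold assignment, and all calibration scores outside fold $\star$. This fixes $\mathcal E$ and $a_K$. Applying $\sigma$ to every score in fold $\star$ preserves the law of that fold. So $S'=\sigma Z_\star^\uparrow(a_K)$ has the same conditional law as $S$.

Put $\phi(s)=L(\sigma s)/m+\eta+1/n$ and $\theta(s)=1/(R(s)/m+1/n)$. Then $\phi$ is nondecreasing and $\theta$ is nonincreasing. Hence, for all $x,y>0$,

$$\mathbb P\big(\phi(S)>x,\ \theta(S)>y\big)=\big(\mathbb P(\phi(S)>x)+\mathbb P(\theta(S)>y)-1\big)_+\le\mathbb P\big(\phi(S')>x,\ \theta(S)>y\big).$$

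Integrating over $x$ and $y$ gives the rearrangement inequality $\mathbb E[\phi(S)\theta(S)]\le\mathbb E[\phi(S')\theta(S)]$. Removing the conditioning,

$$\mathbb E[I_{\mathcal E}\,Y(S,\sigma S)]\le\mathbb E[I_{\mathcal E}\,Y_\star(a_K)].$$

**Step 3: Clipping.** Given all the scores, each fold is a sample without replacement. By Hoeffding's inequality, the counts of folds $0$ and $\star$ in every half-line differ by at most $\Delta$, except with probability

$$4n\exp(-\Delta^2/(2N))\le n^{-2}.$$

Outside this exceptional event, for all $a$,

$$Z_\star^\downarrow(a)\ge Z_0^\downarrow(a-\Delta),\qquad Z_\star^\uparrow(a)\ge Z_0^\uparrow(a+\Delta).$$

The function $Y$ is nonincreasing in both arguments. On $\mathcal E$, the second check therefore gives $Y_\star(a_K)\le\alpha+\omega$, and so $Y_\star(a_K)\le\bar Y_\star(a_K)$. Since $Y\le3n$ always,

$$\mathrm{FDR}\le4/n+\mathbb E[I_{\mathcal E}\,\bar Y_\star(a_K)].\tag{10}$$

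**Step 4: Telescoping.** The indices $a_1,\dots,a_k$ depend only on the test scores and on folds $0,\dots,k-1$. Exchanging folds $k$ and $\star$ preserves these indices and the joint law. So in the expectation of $T_1$, and of each increment of $T$, we may replace $\bar Y_k$ by $\bar Y_\star$. The sum then telescopes:

$$\mathbb ET_K=\mathbb E\bar Y_\star(a_K).\tag{11}$$

Finally, we claim the pointwise inequality

$$I_{\mathcal E}\,\bar Y_\star(a_K)\le\alpha-4/n+\bar Y_\star(a_K)-T_K.$$

On $\mathcal E$, this is the first check. Off $\mathcal E$, it holds because clipping forces

$$T_K-\bar Y_\star(a_K)\le2K\omega=\alpha/2\le\alpha-4/n.$$

Taking expectations and using (10) and (11) gives $\mathrm{FDR}\le\alpha$. $\square$

## D Proof of Theorem 3.8(i)

Work on the uniform scale, and put $\xi=\sqrt{\Lambda/N}$. Since $m\ge n$,

$$\xi^2+\eta\le C\gamma/\Lambda,\qquad \eta\le C\xi,\qquad \xi+\Lambda\gamma=o(n^{-1/3}).$$

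Let $\mathcal G$ be the event that (8) holds in every fold and that the empirical distribution function of the test scores is uniformly within $2\eta$ of $F$. By (8) and the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb P(\mathcal G^c)=O(n^{-2})$. Steps 1 and 2 take place on $\mathcal G$.

**Step 1: Local accuracy.** The map $(x,y)\mapsto H(y)/F(x)$ has a bounded, Lipschitz gradient for $x\ge\kappa/4$. By regularity, $\rho'\ge\kappa/2$ on a neighborhood of $u^*$ of fixed radius. For $a/N\in[\kappa/2,1/2]$,

$$Y_k(a)=\frac{H(1-Z_k^\uparrow(a))}{F(Z_k^\downarrow(a))}+O(\eta+1/n)=\rho(a/N)+O(\xi).\tag{12}$$

For two such indices with $|a-a'|=Nd$, (8) and the Lipschitz gradient give

$$Y_k(a)-Y_k(a')=\rho(a/N)-\rho(a'/N)+O(\xi\sqrt d+\xi^2+\eta).\tag{13}$$

Put $x_k=a_k/N$. Regularity and (12) imply $x_1=u^*+O(\xi)$. The total distance moved afterwards is $O(n^{-1/3})$.

So every value of $Y$ that enters $T_K$ equals $\alpha+O(n^{-1/3})$. The same is true of $Y_\star(a_K)$ and, since $\Delta/N=O(\xi)$, of the value in the second check. As $n^{-1/3}=o(\omega)$, clipping is inactive and the second check passes.

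**Step 2: The search converges.** Let $e_k=T_k-\rho(x_k)$. By (12) and (13), $|e_1|\le C\xi$ and

$$|e_{k+1}-e_k|\le C\big(\xi\sqrt{d_k}+\gamma/\Lambda\big)\le Cd_k/\sqrt\Lambda.$$

Summing the middle bound gives $|e_k|\le C(\xi+\gamma)$ for all $k\le K$.

Let $y_k$ be the solution near $u^*$ of $\rho(y_k)=\alpha-\Lambda\gamma-e_k$. For large $n$,

$$y_k=u^*+O(\xi+\Lambda\gamma),\qquad |y_{k+1}-y_k|\le d_k/4.$$

Now $T_k\le\alpha-\Lambda\gamma$ holds exactly when $x_k\le y_k$. So step $k$ moves in the direction of $y_k$, and its length lies in $[d_k,5d_k/4]$. If $|x_k-y_k|\le2d_k$, then

$$|x_{k+1}-y_{k+1}|\le\tfrac54d_k+\tfrac14d_k\le2d_{k+1}.$$

The hypothesis holds for $k=1$, and $d_K=\gamma$. By induction,

$$T_K=\alpha-\Lambda\gamma+O(\gamma),\qquad x_K=u^*+O(\xi+\Lambda\gamma).\tag{14}$$

In particular, the first check passes too.

**Step 3: The cutoff is nearly unbiased.** Let $S=Z_\star^\downarrow(a_K)$ and $S'=1-Z_\star^\uparrow(a_K)$. They have the same law, as in Appendix C. On $\mathcal G$, both $(S-u^*)^2$ and $(S'-u^*)^2$ are $O(\xi^2+\Lambda^2\gamma^2)=O(\gamma)$.

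Expand the first expression in (12) about $(u^*,u^*)$. The two partial derivatives sum to $\rho'(u^*)$. Since $S$, $S'$, $\bar Y_\star$ and $T_K$ are bounded off $\mathcal G$,

$$\mathbb E\bar Y_\star(a_K)=\alpha+\rho'(u^*)(\mathbb ES-u^*)+O(\gamma).$$

Comparing this with (11) and (14) gives $\mathbb ES=u^*+O(\Lambda\gamma)$. A Taylor expansion then gives $\mathbb EG(S)=G(u^*)+O(\Lambda\gamma)$.

The empirical distribution function of the aligned test scores has expected uniform distance $O(m^{-1/2})$ from $G$. Hence $\mathrm{Power}\ge G(u^*)-C\Lambda\gamma$, as claimed. $\square$

## E Proof of Theorem 3.8(ii)

For $\vartheta\in\{2,\,2+n^{-1/2}\}$, let

$$w(x)=\min\{1,\ \alpha^2/2+2\vartheta x\},\qquad W(x)=\int_0^xw,\qquad \pi=W(1).$$

Let the test scores be uniform, let a unit with score $x$ be null with probability $w(x)$, and let the calibration density be $w/\pi$.

All aligned scores lie below the null median, so $\rho(Q(x))=W(x)/x$ whenever $Q(x)\le1/2$. This ratio has derivative bounded away from zero, and it equals $\alpha$ at $x^*=(\alpha-\alpha^2/2)/\vartheta$, where $w(x^*)\le7/8$. Both laws are therefore regular members of $\mathcal B_\kappa$ for small $\kappa$.

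Put $\mu=(1-w(x^*))/\vartheta$ and

$$\Phi(x)=x-W(x)-\mu\big(W(x)/x-\alpha\big).$$

Where $w<1$, the function $\Phi$ is a strictly concave quadratic with maximum at $x^*$. It decreases afterwards. Thus $\Phi(x)\le\Phi(x^*)-c(x-x^*)^2$ on $(0,1]$. Direct calculation also gives

$$\Phi(x^*)=(1-\pi)G(u^*),\qquad \Phi(x^*)-\mu\alpha=\alpha^2/(2\vartheta)>0.$$

For any procedure, put

$$\hat x=|\widehat S|/m,\qquad \hat v=\frac1m\sum_{j\in\widehat S}w(X_j),\qquad \Psi=\hat x-\hat v-\mu(\hat v/\hat x-\alpha),$$

with $0/0=0$. Conditioning on the scores and on $\widehat S$ shows that $\mathrm{FDR}=\mathbb E[\hat v/\hat x]$. The number of aligned units is binomial, so FDR control gives

$$(1-\pi)\,\mathrm{Power}\le\mathbb E(\hat x-\hat v)+Cm^{-1/2}\le\mathbb E\Psi+Cm^{-1/2}.$$

Let $D_m$ be the Kolmogorov distance between the test sample and the uniform law. Since $w$ is nondecreasing and Lipschitz, $\hat v\ge W(\hat x)-CD_m$. There are two cases.

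- If $\hat x\ge\alpha^2/(4\vartheta)$, then $\Psi\le\Phi(\hat x)+CD_m$.
- Otherwise, $\Psi\le\hat x+\mu\alpha\le\Phi(x^*)-\alpha^2/(4\vartheta)$.

In both cases $\Psi\le\Phi(x^*)-c(\hat x-x^*)^2+CD_m$. Hence

$$G(u^*)-\mathrm{Power}\ge c\,\mathbb E(\hat x-x^*)^2-Cm^{-1/2}.$$

The two values of $x^*$ differ by at least $cn^{-1/2}$. The test scores have the same law in both cases, and the calibration densities have $\chi^2$-divergence $O(1/n)$. So the total variation distance between the two data laws is at most $1-c$. Le Cam's two-point bound gives $\mathbb E(\hat x-x^*)^2\ge c/n$ for one of them. $\square$
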